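# An Elementary Proof of Almost Exact Recovery in Label Spreading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label Spreading infers the communities of all nodes of a graph from those of a labeled subset. A theorem of Avrachenkov and Dreveton states that it achieves almost exact recovery on the symmetric Stochastic Block Model, when a fixed fraction of the nodes is labeled and the average degree diverges. Their proof uses the spectral concentration of the normalized Laplacian, which they invoke for degrees of at least logarithmic order. We give a short proof that uses no matrix inverse, no eigenvalue and no random matrix theory. One summation by parts bounds the number of errors by the fluctuations of sums of independent Bernoulli variables. The argument applies however slowly the average degree grows, and gives explicit constants.

**Keywords:** Semi-supervised clustering · label spreading · stochastic block model · harmonic functions · sparse random graphs.

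## 1 Introduction and previous work

In semi-supervised graph clustering, one observes a graph together with the communities of some nodes, and has to infer the communities of the others. A classical approach extends the known labels to a function that varies little along the edges. Measuring this variation with the standard Laplacian leads to the harmonic method of [15], while the normalized Laplacian leads to Label Spreading [14]. The usual benchmark for such methods is the Stochastic Block Model (SBM) [10], surveyed in [1]. A method achieves *almost exact recovery* if the fraction of nodes that it misclassifies tends to zero as the number $n$ of nodes grows.

Avrachenkov and Dreveton [2, Theorem 1] obtained this property for Label Spreading on the symmetric SBM. They solve the mean field model by inverting a block matrix, compute its spectrum, and apply a sensitivity inequality for linear systems. The perturbation is controlled by a spectral concentration theorem taken from [12]. Their statement only asks that the average degree $d$ diverge, whereas this last step is invoked for $d=\Omega(\log n)$.

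Later works treat related algorithms. The same authors applied the spectral approach to a method designed for noisy labels, with a pre-processing of the graph when $d=o(\log n)$ [3]. Bonald and De Lara [4] analyze a centered harmonic classifier on a deterministic block model. Calder and Drenska [6] study $p$-Laplacian learning, including on the SBM, through tug-of-war games. Fraiman and Nisenzon [8] treat classifiers based on quasi-stationary distributions, for logarithmic degrees.

The purpose of this paper is to give a simpler proof of the theorem of [2], valid in the whole range $d\to\infty$. We keep from [2] the plan of counting the nodes that are far from their mean field value. The difference is that we sum the equations of the algorithm over these nodes, each with the sign of its error. Edges between unlabeled nodes then contribute with a favorable sign and can be dropped. What remains is a count of edges towards labeled nodes, and a variance bound shows that the expected error fraction vanishes. The scalar Bernstein inequality makes the convergence almost sure.

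Testing a Laplace equation against a truncated sign of its solution is a classical device in elliptic equations, associated with Stampacchia [13] and Kato [11]. It can be seen as a summed form of the maximum principle, which is used for semi-supervised learning on geometric graphs in [7]. The union bound over signs in Section 3.3 is also standard, see [9, Lemma 4.1]. To our knowledge, the application to counting the errors of Label Spreading is new.

Section 2 recalls the algorithm, Section 3 states and proves the theorem, and Section 4 discusses it. Appendix A, which is not needed for the theorem, recovers the error rate $O(1/d)$ that appears in the proof in [2].

## 2 Label Spreading with the normalized Laplacian matrix

Consider an undirected graph on $\{1,\dots,n\}$ with adjacency matrix $A$, degrees $d_i=\sum_jA_{ij}$ and degree matrix $D$. Its standard and normalized Laplacians are

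$$L:=D-A,\qquad \mathcal L:=I_n-D^{-1/2}AD^{-1/2},$$

where $(D^{-1/2})_{ii}:=0$ if $d_i=0$. Thus $(Lv)_i=\sum_jA_{ij}(v_i-v_j)$ for any vector $v$.

There are two communities, encoded by $\sigma_i=1$ on the first and $\sigma_i=-1$ on the second. Let $Y$ be the $n\times2$ matrix whose columns are their indicator vectors. The labeled nodes form a set $\ell$ of size $rn$, with $0<r<1$, and the unlabeled nodes form a set $u$. As in [2], Label Spreading computes an $n\times2$ matrix $X$ that solves

$$\text{minimize }\ \operatorname{tr}\big(X^T\mathcal LX\big)\quad\text{subject to }\ X_{\ell\cdot}=Y_{\ell\cdot},\tag{1}$$

and assigns node $i$ to the community $k$ with the largest $X_{ik}$.

The objective is a nonnegative quadratic form, so a minimizer exists. It may fail to be unique if some connected component has no labeled node. Everything below holds for any minimizer.

The decision depends only on the sign of $x:=X_{\cdot1}-X_{\cdot2}$, which equals $\sigma$ on $\ell$. Counting ties as errors, the set of misclassified nodes is

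$$M:=\{i\in u:\ \sigma_ix_i\le0\}.$$

The first order condition for (1) gives $(\mathcal Lx)_i=0$ for $i\in u$. Multiplying by $\sqrt{d_i}$, we get

$$\big(LD^{-1/2}x\big)_i=0\qquad\text{for all } i\in u.\tag{2}$$

## 3 Analysis on SBM graphs

In the SBM, the entries $A_{ij}$ with $i<j$ are independent Bernoulli variables, with mean $p$ if $\sigma_i=\sigma_j$ and mean $q$ otherwise. The diagonal may be zero, or may consist of further independent Bernoulli variables with mean $p$. The proof covers both conventions. We write

$$d:=\mathbf E\,d_i,\qquad\theta:=\frac{p-q}{p+q},$$

and work in the setting of [2].

**Assumption 1 (Symmetric SBM).** *Both communities have $n/2$ nodes, and $\theta$ is bounded below by a positive constant.*

**Assumption 2 (Diverging degree).** *We have $d\to\infty$ as $n\to\infty$.*

**Assumption 3 (Constant labeling rate).** *The ratio $r$ does not depend on $n$.*

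**Assumption 4 (Balanced labels).** *The set $\ell$ consists of $rn/2$ nodes of each community, drawn uniformly and independently of the edges.*

The condition on $\theta$ is implicit in [2], where Proposition 1 requires $p>q$ and the proof of Theorem 3 takes $\theta$ constant. Some such condition is necessary, since the graph carries no information when $p=q$. It is also assumed in [2] that every connected component contains a labeled node. We do not need this, and Remark 1 shows that imposing it does not affect the conclusion.

**Theorem 1 (Almost exact recovery).** *Under Assumptions 1–4, the fraction $|M|/n$ of nodes misclassified by Label Spreading tends to zero, in expectation and almost surely. More precisely, let $\varepsilon:=1/(r^2\theta\sqrt d)$. Whenever $d\ge1$,*

$$\mathbf E\,\frac{|M|}{n}\le3\varepsilon\qquad\text{and}\qquad\Pr\Big(\frac{|M|}{n}>16\,\varepsilon\Big)\le e^{-n}.\tag{3}$$

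The proof has two ingredients. We first write down the mean field solution and check that it nearly satisfies the equations of the random graph. We then prove a deterministic inequality for the nodes that are far from it. Throughout, we condition on $\ell$.

### 3.1 The mean field solution

Define

$$\alpha:=\frac{r\theta}{1-(1-r)\theta},\qquad z_i:=\begin{cases}\sigma_i&\text{if } i\in\ell,\\ \alpha\sigma_i&\text{if } i\in u.\end{cases}$$

Then $r\theta\le\alpha\le1$ and $\alpha=\theta\big(r+(1-r)\alpha\big)$. The number $\alpha$ is the community gap found in [2].

For $i\in u$, we introduce the residual of $z$ and the number of labeled neighbors,

$$\rho_i:=(Lz)_i=\sum_jA_{ij}(z_i-z_j),\qquad m_i:=\sum_{j\in\ell}A_{ij}.$$

The mean of $m_i$ is $m:=rn(p+q)/2$, and $rd\le m\le d$.

**Lemma 1.** *For $i\in u$ and $j\in\ell$, the variables $\rho_i$, $m_i-m$ and $d_j-d$ are centered, with variances at most $4d$, $d$ and $d$ respectively.*

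*Proof.* The averages of $z$ over the two communities are $\pm\big(r+(1-r)\alpha\big)$, and $\rho_i$ does not involve $A_{ii}$. Hence

$$\mathbf E\rho_i=\sigma_i\,\frac n2\Big((p+q)\alpha-(p-q)\big(r+(1-r)\alpha\big)\Big)=0.$$

The other two variables are centered by definition. The entries of a row of $A$ are independent, and their variances sum to at most $d$. Their coefficients are at most $2$ in absolute value in $\rho_i$, and at most $1$ in $m_i$ and $d_j$. □

### 3.2 Nodes far from the mean field

The next lemma holds on every graph. We will apply it to the difference between the rescaled output of the algorithm and $z$.

**Lemma 2.** *Let $g\in\mathbf R^n$, $\alpha>0$ and $S:=\{i\in u:|g_i|\ge\alpha\}$. Then*

$$\sum_{i\in S}\sum_{j\in\ell}A_{ij}\big(\alpha-|g_j|\big)\le\sum_{i\in S}\big|(Lg)_i\big|.\tag{4}$$

*Proof.* Let $s_i:=\operatorname{sign}(g_i)$ for $i\in S$, and $s_i:=0$ otherwise. By symmetry of $A$,

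$$\sum_{i\in S}\big|(Lg)_i\big|\ \ge\ \sum_is_i(Lg)_i\ =\ \sum_{i<j}A_{ij}(s_i-s_j)(g_i-g_j).$$

On $u$, the value $s_i$ is a nondecreasing function of $g_i$, so every pair of unlabeled nodes contributes a nonnegative term. A pair containing a labeled node $j$ contributes zero, unless its other node $i$ lies in $S$. In that case it contributes $A_{ij}(|g_i|-s_ig_j)\ge A_{ij}(\alpha-|g_j|)$. □

### 3.3 Almost exact recovery

*Proof (of Theorem 1).* We apply Lemma 2 to

$$g:=\sqrt d\,D^{-1/2}x-z,$$

with $\alpha$ as in Section 3.1. This vector has three properties.

- If $i\in M$, then $\sigma_ig_i\le-\alpha$. Hence $M\subseteq S$.
- If $i\in u$, then $(Lg)_i=-\rho_i$, by (2).
- If $j\in\ell$, then $x_j=z_j=\sigma_j$, so $d_j|g_j|=\sqrt{d_j}\,\big|\sqrt d-\sqrt{d_j}\big|\le|d_j-d|$. This also holds when $d_j=0$.

Since $\sum_{i\in S}A_{ij}\le d_j$, inequality (4) gives

$$\alpha\sum_{i\in S}m_i\le\sum_{i\in S}|\rho_i|+\sum_{j\in\ell}|d_j-d|.$$

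Moreover, $r^2\theta d\le\alpha m\le\alpha m_i+|m_i-m|$ for every $i\in u$. Summing over $i\in S$, we obtain

$$r^2\theta d\,|M|\ \le\ Z:=\sum_{i\in u}\big(|\rho_i|+|m_i-m|\big)+\sum_{j\in\ell}|d_j-d|.\tag{5}$$

Lemma 1 and the Cauchy–Schwarz inequality give $\mathbf EZ\le3n\sqrt d$. This proves the first bound in (3). As $\varepsilon\to0$, Markov's inequality already yields $|M|=o(n)$ with high probability, which is the form of the conclusion reached in [2].

For the second bound we use Bernstein's inequality [5, Chapter 2]: if $T$ is a sum of independent centered variables bounded by $b$ in absolute value, and $\operatorname{Var}T\le v$, then for $t>0$,

$$\Pr(T>t)\le\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

There are at most $2n$ absolute values in $Z$. Choosing a sign for each of them, we write $Z$ as the maximum of at most $4^n$ sums of the form $\sum_{i\le j}c_{ij}(A_{ij}-\mathbf EA_{ij})$, with deterministic coefficients. Here $|c_{ij}|$ is at most $2+2$, $2+1+1$ or $1+1$, according to whether none, one or both of $i,j$ are labeled. We may therefore take $b=4$ and $v=16nd$. For $d\ge1$, the union bound gives

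$$\Pr\big(Z>16n\sqrt d\big)\le4^n\exp\Big(-\frac{256\,n^2d}{32nd+\frac{128}{3}n\sqrt d}\Big)\le4^ne^{-3n}\le e^{-n}.$$

Together with (5), this proves the second bound in (3). By the Borel–Cantelli lemma, $|M|/n\to0$ almost surely, whatever the joint law of the graphs for different $n$. □

*Remark 1.* Almost exact recovery also holds if the model is conditioned on the event $H$ that every component contains a labeled node. Indeed, the events $\{m_i\ge1\}$, $i\in u$, are independent and together imply $H$. Once $rd\ge1$, each has probability at least $1-e^{-m}\ge1/2$. Thus $\Pr(H)\ge2^{-n}$, and (3) gives $\Pr\big(|M|>16\varepsilon n\mid H\big)\le(2/e)^n$, which is summable.

## 4 Discussion and open questions

The proof bypasses the Euclidean concentration of $X$ [2, Theorem 3], which is an intermediate step of the original argument. Classification only requires counting the large deviations from the mean field, and (5) does so through a sum of local fluctuations. A few nodes of atypical degree have little effect on such a sum, although they can destroy concentration in spectral norm [12]. This is why we need neither a logarithmic degree nor a regularization of the graph.

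The proof of (3) does not use that $r$ and $\theta$ stay away from zero. Almost exact recovery therefore holds as soon as $p>q$ and $r^4\theta^2d\to\infty$. For fixed $r$, it is enough that the signal-to-noise ratio $\theta^2d$ diverge. For fixed $\theta$, any labeling rate $r\gg d^{-1/4}$ is allowed, which covers part of the sub-linear regime raised in [2]. We do not claim that this dependence on $r$ is optimal, and it would be interesting to find the smallest labeling rate at which the unmodified algorithm succeeds.

## A An error rate of order $1/d$

Theorem 1 of [2] states no rate, but its proof gives $|M|=O(n/d)$ with high probability when $d=\Omega(\log n)$. Lemma 2 yields the same rate without this restriction.

**Proposition 1.** *In the setting of Theorem 1, with $d\ge1$, we have*

$$\mathbf E\,\frac{|M|}{n}\le25\,\varepsilon^2\qquad\text{and}\qquad\Pr\Big(\frac{|M|}{n}>26\,\varepsilon^2\Big)\le\frac Cn,$$

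*where $C$ is an absolute constant.*

*Proof.* Keep $g$ and $S$ from Section 3.3. Multiplying (4) by $2\alpha$ and using $2\alpha(\alpha-|g_j|)\ge\alpha^2-g_j^2$, we get

$$\alpha^2\sum_{i\in S}m_i\le2\alpha\sum_{i\in S}|\rho_i|+\sum_{j\in\ell}d_jg_j^2.$$

For $j\in\ell$ we have $d_jg_j^2\le(\sqrt d-\sqrt{d_j})^2\le(d_j-d)^2/d$. Put $\xi_i:=2|\rho_i|+|m_i-m|$. Since $\alpha\le1$ and $m\le d$,

$$\alpha^2m\,|S|\le\alpha\sum_{i\in S}\xi_i+\frac1m\sum_{j\in\ell}(d_j-d)^2.$$

Multiply by $2m$, then use $2\alpha m\,\xi_i\le(\alpha m)^2+\xi_i^2$ and $\xi_i^2\le5\big(\rho_i^2+(m_i-m)^2\big)$. This leaves

$$(\alpha m)^2|S|\le W:=5\sum_{i\in u}\big(\rho_i^2+(m_i-m)^2\big)+2\sum_{j\in\ell}(d_j-d)^2.$$

As $(\alpha m)^2\ge d/\varepsilon^2$, we have $|M|\le\varepsilon^2W/d$. Lemma 1 gives $\mathbf EW\le25nd$, which proves the first claim.

For the second claim, set $\eta_e:=A_{ij}-\mathbf EA_{ij}$ for $e=\{i,j\}$. Then $W$ is a linear combination of the monomials $\eta_e^2$ and $\eta_e\eta_{e'}$, where $e\ne e'$ share a node, with coefficients bounded by an absolute constant. Distinct monomials are uncorrelated, because the $\eta_e$ are independent and centered. The variances of the monomials of the first kind sum to at most $nd$, and those of the second kind to at most $nd^2$. Hence $\operatorname{Var}W\le Cnd^2$, and Chebyshev's inequality gives $\Pr(W>26nd)\le C/n$. □
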